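# What Alternate Training Can Gain: Tight Complexity Bounds With and Without the Trunk–Branch Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternate training updates the shared and the task-specific parameters of a multi-task network in turn. It is expected to help when the Lipschitz constant $\beta$ of the two partial gradients is much smaller than the constant $L$ of the full gradient. This paper determines the worst-case benefit. For nonconvex losses with initial gap $\Delta$, put $N=\beta\Delta/\varepsilon^2$ and $\kappa=\min\{L/\beta,\ln N\}$. With noise level $\sigma>0$, alternation finds an $\varepsilon$-stationary point using the optimal number $\Theta(N(1+\sigma^2/\varepsilon^2))$ of stochastic gradients. For methods that are not told how the parameters are split, we prove that the optimal number is $\Theta(N(\sqrt\kappa+\sigma^2/\varepsilon^2))$. The lower bound holds for all randomized methods, and stochastic gradient with momentum attains it. Thus alternation can beat every such method by an unbounded factor, but never by more than order $\sqrt{\ln N}$.

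## 1. Introduction

A hard-parameter sharing multi-task network consists of a shared trunk and one branch per task. Its parameters therefore form two blocks. Bellavia, Della Santa and Papini [1] proposed to update these blocks in turn, either at every mini-batch (SAT-SG) or every few epochs (ATE-SG). After their Theorem 3.3, they argue that alternation should allow larger learning rates than the Stochastic Gradient (SG) method, because the relevant Lipschitz constants are smaller. Their learning rates, however, are also limited by a cross-block constant, which is of order $L$ whenever $L\gg\beta$. This leaves open whether the advantage is real, and how large it can be.

The general theory does not settle the question. SG needs $O(L\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}))$ gradients [2], which is optimal when only $L$ is bounded [3, 5]. For losses with block constant $\beta$, the known lower bounds apply only with $\beta$ in place of $L$. Convex losses satisfy $L\le2\beta$ [6], but for nonconvex ones $L/\beta$ may be infinite.

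Earlier work on the benefit of blocks is of two types:

- *i)* Upper bounds involving only block constants, for randomized block selection [6] and for alternating minimization [7, 8].
- *ii)* Comparisons between specific block and full-gradient iterations, on least-squares problems [9] or for small learning rates [10].

To our knowledge, no earlier result separates alternation from all methods that ignore the blocks when both blocks have the same smoothness constant.

### 1.1. Contribution

Let $N=\beta\Delta/\varepsilon^2$, $S=\sigma^2/\varepsilon^2$ and $\kappa=\min\{L/\beta,\ln N\}$. We call a method *split-blind* if it is not told the two blocks, and *split-aware* otherwise. Our main result (Theorem 4.6) is that the optimal numbers of stochastic gradients are, up to absolute constants,
$$T_{\rm aware}\asymp N(1+S),\qquad T_{\rm blind}\asymp N(\sqrt\kappa+S).$$

- We construct losses on which every split-blind method needs $\Omega(N\sqrt\kappa)$ gradients. This holds for randomized methods under arbitrarily small noise. With exact gradients it holds for deterministic methods, including those that know the blocks but treat them symmetrically, such as full-batch Adam.
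- We show that SG with momentum and averaging matches this bound, even when $L=\infty$. Hence no refinement of alternate training can gain more.
- We remove the cross-block constants from the analysis of SAT-SG. Its learning rate can then exceed that of SG by a factor of order $\kappa$, and by no more when $S\le N$. This confirms the expectation of [1] and gives its limit.

Several ingredients come from elsewhere. The momentum analysis follows Li and Lin [11] and especially Marumo and Takeda [12], who use trapezoid and averaging inequalities for Hölder continuous Hessians; see [13] for a version without restarts. We derive such inequalities from block smoothness alone. The doubling argument in Lemma 2.2 is Zygmund's [14]. Our saddle truncates the classical example $xy\ln(x^2+y^2)$, whose pure second derivatives do not control the mixed one (cf. [15]). We attach it to a chain modelled on Carmon et al. [4]. Randomized methods are handled by an overlap recursion in the spirit of [16]; a comparison with a censored oracle also appears in [17].

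Section 2 introduces the model and two consequences of block smoothness. Section 3 gives the upper bounds, and Section 4 the lower bounds. Section 5 collects conclusions and open cases.

## 2. Block-Smooth Losses

**Definition 2.1 (Loss class).** A *split* is an orthogonal decomposition $\mathbb R^p=V_0\oplus V_{\rm ts}$. We write $\nabla_0\ell$ and $\nabla_{\rm ts}\ell$ for the projections of $\nabla\ell$ on the two blocks. Let $0<\beta\le L\le\infty$. The class $\mathcal F(\beta,L,\Delta)$ consists of the losses $\ell\in C^1(\mathbb R^p)$, with $p$ arbitrary, equipped with a split such that
$$\|\nabla_j\ell(w+d)-\nabla_j\ell(w)\|\le\beta\|d\|\qquad(w\in\mathbb R^p,\ d\in V_j,\ j\in\{0,{\rm ts}\}),\tag{1}$$
$\nabla\ell$ is $L$-Lipschitz, and $\ell(0)-\inf\ell\le\Delta$. We call $\beta$ the *block constant* and $L$ the *full constant*.

In the notation of [1], $\beta=\max\{L_0,L_{\rm ts}\}$.

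**Definition 2.2 (Methods).** An oracle answers a query $w$ with a vector $g$ such that, conditionally on the past,
$$\mathbb Eg=\nabla\ell(w),\qquad\mathbb E\|g-\nabla\ell(w)\|^2\le\sigma^2.$$
A *split-blind* method knows $p,\beta,L,\Delta,\sigma,\varepsilon$. Its queries and its output $\hat w$ are measurable functions of the previous answers and of a random seed. A *split-aware* method also knows the split.

We denote by $T_{\rm blind}$ and $T_{\rm aware}$ the least numbers of queries with which such methods guarantee $\mathbb E\|\nabla\ell(\hat w)\|\le\varepsilon$ for every loss in $\mathcal F(\beta,L,\Delta)$ and every oracle.

SG and its heavy-ball and Nesterov variants are split-blind. They also commute with rotations, so for them it makes no difference to allow only coordinate splits.

**Notation 2.1.** We keep $N,S,\kappa$ as in Section 1.1 and assume $N\ge e$. For an integer $J\ge1$ we put
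$$\Lambda_J=\min\{L,\ \beta(12+\log_2J)\}.$$

### 2.1. Two Consequences of Block Smoothness

Neither of the next two statements mentions the split. For this reason a split-blind method can use them.

**Lemma 2.1 (Trapezoid and averaging inequalities).** *Let $\ell$ satisfy (1). Then*
$$\mathcal E(x,y):=\ell(y)-\ell(x)-\tfrac12\langle\nabla\ell(x)+\nabla\ell(y),y-x\rangle\quad\text{satisfies}\quad|\mathcal E(x,y)|\le\tfrac\beta2\|y-x\|^2.\tag{2}$$
*Moreover, if $k$ is a power of two and $\bar x$ is the mean of $x_1,\dots,x_k$, then*
$$\Big\|\nabla\ell(\bar x)-\frac1k\sum_{i=1}^k\nabla\ell(x_i)\Big\|\le4\beta\sum_{i=2}^k\|x_i-x_{i-1}\|.\tag{3}$$

*Proof.* Write $y-x=d_0+d_{\rm ts}$ and go from $x$ to $y$ through $x+d_0$. Expanding the first leg at $x$ and the second at $y$ gives
$$|\ell(y)-\ell(x)-\langle\nabla\ell(x),d_0\rangle-\langle\nabla\ell(y),d_{\rm ts}\rangle|\le\tfrac\beta2\|y-x\|^2.$$
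The same holds with the blocks exchanged, and the average of the two estimates is (2).

Next, put $\mathcal C(x,y,z)=\mathcal E(x,y)+\mathcal E(y,z)+\mathcal E(z,x)$. The function values cancel, leaving
$$\mathcal C(x,y,z)=-\tfrac12\big[\langle\nabla\ell(x),y-z\rangle+\langle\nabla\ell(y),z-x\rangle+\langle\nabla\ell(z),x-y\rangle\big].$$
Therefore
$$\mathcal C(w-h,w,w+d)-\mathcal C(w,w+h,w+d)=\tfrac12\langle\nabla\ell(w-h)+\nabla\ell(w+h)-2\nabla\ell(w),d\rangle.$$
By (2), the left side is at most $2\beta(\|h\|^2+\|d\|^2)$. Maximizing over $\|d\|=\|h\|$, with $x=w-h$ and $y=w+h$, we obtain
$$\big\|\nabla\ell(\tfrac{x+y}2)-\tfrac12(\nabla\ell(x)+\nabla\ell(y))\big\|\le2\beta\|x-y\|.\tag{4}$$

We prove (3) by induction, the case $k=1$ being trivial. Let $l$ be the sum on its right side. The means of the two halves of the sequence are at distance at most $l$, and the path lengths of the halves add up to at most $l$. By (4) and the induction hypothesis, the left side of (3) is at most $2\beta l+\frac12\cdot4\beta l$. ∎

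**Lemma 2.2 (Descent inequality).** *Let $\ell\in\mathcal F(\beta,L,\Delta)$ with $\inf\ell=0$. Then $\|\nabla\ell\|^2\le4\beta\ell$, and for every $J\ge1$,*
$$\ell(w+h)\le(1+1/J)\,\ell(w)+\langle\nabla\ell(w),h\rangle+\tfrac12\Lambda_J\|h\|^2.\tag{5}$$

*Proof.* The step $-\nabla_j\ell/\beta$ lowers $\ell$ by at least $\|\nabla_j\ell\|^2/(2\beta)$. Summing over both blocks gives the first claim. It follows that $\sqrt\ell$ is $\sqrt\beta$-Lipschitz. Hence the remainder $\mathcal R(h)=\ell(w+h)-\ell(w)-\langle\nabla\ell(w),h\rangle$ satisfies
$$\mathcal R(h)\le4\sqrt{\beta\ell(w)}\,\|h\|+\beta\|h\|^2\le\ell(w)+5\beta\|h\|^2.$$
Direct expansion gives
$$\mathcal R(2h)-4\mathcal R(h)=2\mathcal E(w+h,w+2h)-2\mathcal E(w,w+h)-\mathcal E(w,w+2h).$$
By (2), $\mathcal R(h)\le\frac14\mathcal R(2h)+\beta\|h\|^2$. After $m$ doublings,
$$\mathcal R(h)\le4^{-m}\mathcal R(2^mh)+m\beta\|h\|^2\le4^{-m}\ell(w)+(m+5)\beta\|h\|^2.$$
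Take $m=\lceil\log_4J\rceil$. Together with the usual bound $\mathcal R(h)\le\frac L2\|h\|^2$, this proves (5). ∎

## 3. Training With and Without the Split

### 3.1. Simple Alternate Training

Starting from $w^{(0)}=0$, SAT-SG [1, Algorithm 3.1] computes
$$z^{(t)}=w^{(t)}-\eta\,g_0(w^{(t)}),\qquad w^{(t+1)}=z^{(t)}-\eta\,g_{\rm ts}(z^{(t)}),$$
where $g_j$ is the projection of a fresh oracle answer on $V_j$. The cross-block constants disappear if stationarity is measured at $z^{(t)}$.

**Proposition 3.1 (SAT-SG).** *For $\ell\in\mathcal F(\beta,\infty,\Delta)$ and $0<\eta\le1/\beta$,*
$$\frac1J\sum_{t<J}\mathbb E\|\nabla\ell(z^{(t)})\|^2\le\frac{8\Delta}{\eta J}+10\beta\eta\sigma^2.$$
*Consequently $T_{\rm aware}=O(N(1+S))$.*

*Proof.* By (1), a step in block $j$ changes the loss in conditional expectation by at most $-\frac\eta2\|\nabla_j\ell\|^2+\frac12\beta\eta^2\sigma^2$. Summing over all steps,
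$$\frac1J\sum_{t<J}\mathbb E\big[\|\nabla_0\ell(w^{(t)})\|^2+\|\nabla_{\rm ts}\ell(z^{(t)})\|^2\big]\le\frac{2\Delta}{\eta J}+2\beta\eta\sigma^2.$$
Since $z^{(t)}-w^{(t)}\in V_0$, condition (1) also gives
$$\mathbb E\|\nabla_0\ell(z^{(t)})\|^2\le4\,\mathbb E\|\nabla_0\ell(w^{(t)})\|^2+2\beta\eta\sigma^2,$$
and the inequality follows. For the last claim, take $\eta=1/(\beta(1+20S))$ and $J=\lceil16N(1+20S)\rceil$, and return a uniformly chosen $z^{(t)}$. ∎

### 3.2. Split-Blind Training with Momentum

> **Algorithm 3.1. Momentum SG with averaging**
>
> **Data:** $k\ge2$ (a power of two), $J\ge2k$ (iterations), $B$ (mini-batch size).
>
> 1. Set $\mu=1-1/k$, $\Lambda=k^2\beta$, $w^{(0)}=0$ and $d_0=0$.
> 2. For $t=0,\dots,J-1$, let $g_t$ be the mean of $B$ answers at $w^{(t)}$, and set $d_{t+1}=\mu d_t-g_t/\Lambda$ and $w^{(t+1)}=w^{(t)}+d_{t+1}$.
> 3. Draw $\tau$ uniformly from $\{0,\dots,J-k\}$ and return $\hat w=\frac1k\sum_{t=\tau}^{\tau+k-1}w^{(t)}$.

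**Theorem 3.2 (Split-blind upper bound).** *If $\ell\in\mathcal F(\beta,L,\Delta)$ and $k^2\beta\ge\Lambda_J$, then*
$$\mathbb E\|\nabla\ell(\hat w)\|\le47\sqrt{\frac{k\beta\Delta}J}+\frac{34\,\sigma}{\sqrt{kB}}.\tag{6}$$
*Consequently $T_{\rm blind}=O(N(\sqrt\kappa+S))$.*

*Proof.* Assume $\inf\ell=0$. Write $\ell_t=\ell(w^{(t)})$, $G_t=\nabla\ell(w^{(t)})$ and $\zeta_t=g_t-G_t$, so that $\mathbb E\|\zeta_t\|^2\le\sigma^2/B$. Define
$$\Phi_t=(1+\mu)\ell_t-\mu\langle G_t,d_t\rangle+\mu^2\Lambda\|d_t\|^2.$$
Then $\Phi_0\le2\Delta$. By Lemma 2.2, $\Phi_t\ge(1+\mu)\ell_t-\|G_t\|^2/(4\Lambda)\ge\ell_t\ge0$.

Adding $2\mu$ times (2) to $1-\mu$ times (5), and using $(1-\mu)\Lambda=k\beta$, gives
$$(1+\mu)(\ell_{t+1}-\ell_t)\le\langle G_t+\mu G_{t+1},d_{t+1}\rangle+\big(\mu+\tfrac k2\big)\beta\|d_{t+1}\|^2+\ell_t/J.$$
Since $g_t=\Lambda(\mu d_t-d_{t+1})$ and $\zeta_t$ is conditionally centered,
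$$\mathbb E\langle G_t,d_{t+1}+\mu d_t\rangle=\Lambda\,\mathbb E\big[\mu^2\|d_t\|^2-\|d_{t+1}\|^2\big]+\mathbb E\|\zeta_t\|^2/\Lambda.$$
We combine these two relations. As $(1-\mu^2)\Lambda-(\mu+\frac k2)\beta\ge\frac{k\beta}2$, we get
$$\mathbb E\Phi_{t+1}\le(1+1/J)\,\mathbb E\Phi_t-\frac{k\beta}2\,\mathbb E\|d_{t+1}\|^2+\frac{\sigma^2}{B\Lambda}.$$
Unrolling this recursion, with $(1+1/J)^J\le e$, yields
$$\frac{k^2\beta^2}J\sum_{t=1}^J\mathbb E\|d_t\|^2\le2e\Big(\frac{2k\beta\Delta}J+\frac{\sigma^2}{kB}\Big).\tag{7}$$

Now fix $\tau$, and let sums run over $\tau\le t<\tau+k$. The update rule gives $\frac1k\sum g_t=k\beta(d_\tau-d_{\tau+k})-\beta\sum d_t$. By (3),
$$\|\nabla\ell(\hat w)\|\le k\beta(\|d_\tau\|+\|d_{\tau+k}\|)+5\beta\sum\|d_t\|+\Big\|\frac1k\sum\zeta_t\Big\|.$$
The last term has expectation at most $\sigma/\sqrt{kB}$. There are at least $J/2$ values of $\tau$, so after averaging over $\tau$ each $\|d_t\|$ has coefficient at most $14k\beta/J$. The Cauchy–Schwarz inequality and (7) now give (6).

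Finally, take $J=k\lceil10^4N\rceil$ and $B=1+\lfloor10^4S/k\rfloor$, where $k\ge2$ is the least power of two for which $k^2\beta\ge\Lambda_J$. Then $k=O(\sqrt\kappa)$, the right side of (6) is at most $\varepsilon$, and $JB=O(N(k+S))$. ∎

## 4. Lower Bounds

We first build a saddle whose large curvature is invisible within either block. We then use it to stiffen a chain of coordinates. Finally, we show that a split-blind method must traverse the whole chain.

### 4.1. A Saddle Hidden from the Blocks

We split $\mathbb R^n\times\mathbb R^n$ into $V_\pm=\{(h,\pm h):h\in\mathbb R^n\}$. Let $\theta(t)$ equal $1$ for $t\le0$, $0$ for $t\ge1$, and $1-10t^3+15t^4-6t^5$ in between. Then $\theta\in C^2$, $-2\le\theta'\le0$ and $|\theta''|\le6$. For $K\ge2$ and $r>0$, define
$$\rho(s)=K\,\theta\Big(\frac{\ln(s/r^2)}{2K}\Big),\qquad\Psi(a,b)=\tfrac12\big(\|a\|^2-\|b\|^2\big)\,\rho\big(\|a\|^2+\|b\|^2\big),$$
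with $\rho(0)=K$. Thus $\rho(s)=K$ for $s\le r^2$, and $\rho(s)=0$ for $s\ge r^2e^{2K}$.

**Lemma 4.1 (Saddle).** *The function $\Psi$ has block constant $9$ and full constant $K+9$, and $|\Psi|\le\frac12Kr^2e^{2K}$. Moreover, $\nabla\Psi(a,0)=(c_\Psi(a)\,a,0)$, where $c_\Psi\ge-1$, and $c_\Psi(a)=K$ for $\|a\|\le r$.*

*Proof.* We have $s\rho'=\theta'/2\in[-1,0]$ and $|s^2\rho''|=|\theta''/(4K)-\theta'/2|\le2$. Put $z=(a,b)$, $s=\|z\|^2$, $\Sigma={\rm diag}(I,-I)$ and $q=\frac12z^T\Sigma z$, so that $|q|\le s/2$. Then $\nabla\Psi=\rho\Sigma z+2q\rho'z$, which gives $c_\Psi=\rho+s\rho'$. Further,
$$\nabla^2\Psi-\rho\Sigma=2\rho'(\Sigma zz^T+zz^T\Sigma)+2q\rho'I+4q\rho''zz^T.$$
The right side has norm at most $4+1+4=9$. The bilinear form of $\Sigma$ vanishes on $V_+$ and on $V_-$, which gives the block constant. The remaining claims follow from $0\le\rho\le K$ and the support of $\rho$. ∎

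The saddle already settles the comparison of learning rates raised in [1].

**Proposition 4.2 (Learning rates of SG).** *Consider SG, $w^{(t+1)}=w^{(t)}-\eta g_t$, started at $0$.*

*i) For $\ell\in\mathcal F(\beta,L,\Delta)$ and $\eta\le1/\Lambda_J$,*
$$\frac1J\sum_{t<J}\mathbb E\|\nabla\ell(w^{(t)})\|^2\le e\Big(\frac{2\Delta}{\eta J}+\Lambda_J\eta\sigma^2\Big).$$

*ii) If $\kappa\ge48$ and $\eta\ge72/(\beta\kappa(1+S/4))$, there are a loss in $\mathcal F(\beta,L,\Delta)$ and an oracle for which $\|\nabla\ell(w^{(t)})\|\ge2\varepsilon$ for all $t$.*

*Proof.* With the notation of the proof of Theorem 3.2, inequality (5) gives
$$\mathbb E\ell_{t+1}\le(1+1/J)\,\mathbb E\ell_t-\tfrac\eta2\mathbb E\|G_t\|^2+\tfrac12\Lambda_J\eta^2\sigma^2.$$
Unrolling proves i).

For ii), if $\eta\beta\ge2$, use exact gradients of $\frac\beta2\|w-w^*\|^2$ with $\|w^*\|=2\varepsilon/\beta$. Otherwise put
$$\lambda=\max\Big\{\beta,\frac2{\eta(1+S/4)}\Big\},\qquad K=\frac{9\lambda}\beta\le\frac\kappa4,\qquad r=\frac{2\varepsilon}\lambda.$$
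Take $\ell=\frac\beta9\Psi$ on $\mathbb R^2\times\mathbb R^2$, translated so that SG starts at a point $(a,0)$ with $\|a\|=r$. Its block constant is $\beta$, and its full constant is $\lambda+\beta\le L$. Its gap is at most $\lambda r^2e^{2K}\le4\sqrt N\varepsilon^2/\beta\le\Delta$.

On the circle $\{(a,0):\|a\|=r\}$ the gradient is $(\lambda a,0)$, of norm $2\varepsilon$. Let the oracle add $\pm(a',0)$ with a random sign, where $a'\perp a$ and $\|a'\|^2=4\varepsilon^2(2/(\eta\lambda)-1)\in[0,\sigma^2]$. Since $(1-\eta\lambda)^2r^2+\eta^2\|a'\|^2=r^2$, the iterates never leave the circle. ∎

When $S\le N$, part i) reaches accuracy $\varepsilon$ with $J$ polynomial in $N$, so that $\Lambda_J=O(\beta\kappa)$. The largest safe learning rate of SG is then of order $1/(\beta\kappa(1+S))$, whereas SAT-SG can use order $1/(\beta(1+S))$.

### 4.2. The Chain

Fix integers $k\ge2$ and $n\ge e^{6k^2}$. Take $\Psi$ with $K=k^2-2$ and $r^2=\sqrt{kn}$. Then $Kr^2e^{2K}\le e^{3k^2}\sqrt n\le n$. Hence $|\Psi|\le n/2$, and $\Psi$ vanishes outside the ball of radius $\sqrt n$.

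Let $D$ be the $n\times n$ matrix with $(Du)_1=u_1$ and $(Du)_i=u_i-u_{i-1}$ for $i>1$. Then $\|D\|\le2$ and $D\mathbf 1=e_1$. Define
$$Q(a)=\|a\|^2-(\|a\|-4\sqrt n)_+^2,\qquad\chi(t)=\min\{4t_+,1\},\qquad\phi(t)=\int_1^t(\tau-\chi(\tau))\,d\tau.$$
We use the following elementary facts:

- $Q\ge0$, and $\nabla Q$ is twice the projection on the ball of radius $4\sqrt n$.
- $\phi'$ is $3$-Lipschitz, $\phi'(t)(t-1)\ge0$, $\phi\ge0$ and $\phi(0)=3/8$.

For $z=(u,v)\in\mathbb R^{2n}$, put $a=D(u-\mathbf 1)$ and
$$F(z)=\Psi(a,Dv)+Q(a)+\sum_{i=1}^n\phi(u_i)+\tfrac12\|v\|^2.$$
Let $\Pi_t$ be the projection on the first $t$ coordinates of $z$, with $\Pi_0=0$.

**Lemma 4.3 (Chain).** *The function $F$ has the following properties.*

*i) It has block constant $47$ for the split $V_\pm$, and full constant $4k^2+39$.*

*ii) $F\ge-n/2$ and $F(0)\le n/2$. The function $\Xi(z)=F(z)-\frac12\|z\|^2$ has bounded gradient.*

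*iii) If $1\le t\le n$ and $z=\Pi_{t-1}z$, then $\nabla F(z)=\Pi_t\nabla F(z)$.*

*iv) If $z=\Pi_{n-1}z$, then $\|\nabla F(z)\|\ge\sqrt k/8$.*

*Proof.* The map ${\rm diag}(D,D)$ preserves $V_\pm$, so the first term of $F$ has constants $36$ and $4K+36$. The other terms together have an $11$-Lipschitz gradient. This proves i).

For ii), all terms except the first are nonnegative, and $F(0)=k^2/2+3n/8\le n/2$. The gradient of $\Xi$ is bounded because $\nabla\Psi$, $\nabla Q$ and $\chi$ are bounded.

At $v=0$, Lemma 4.1 gives $\nabla_vF=0$ and
$$\gamma:=\nabla_uF=c\,D^T(Du-e_1)+u-\chi(u),$$
where $\chi$ acts entrywise. The scalar $c$ depends on $a$ and is always positive. It is at least $1$ when $\|a\|\le4\sqrt n$, and equals $k^2$ when $\|a\|\le r$. Since $D^TD$ is tridiagonal, $D^Te_1=e_1$ and $\chi(0)=0$, property iii) follows.

For iv), suppose that $v=0$, $u_n=0$ and $\|\gamma\|<\sqrt k/8$. Put $y=\mathbf 1-u$ and $\omega=\mathbf 1-\chi(u)\in[0,1]^n$. Then $a=-Dy$ and
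$$(I+cD^TD)\,y=\omega-\gamma.\tag{8}$$

We first show that $c=k^2$. From (8), $\|y\|\le\|\omega-\gamma\|\le2\sqrt n$. Hence $\|a\|\le4\sqrt n$ and $c\ge1$. Taking the inner product of (8) with $y$ gives
$$\|a\|^2\le c\|a\|^2=\sum_i\phi'(u_i)(1-u_i)-\langle\gamma,y\rangle\le\|\gamma\|\,\|y\|\le r^2.$$
Thus $c=k^2$. The matrix $A=I+k^2D^TD$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Therefore $A^{-1}$ is entrywise nonnegative.

Let $j$ be the first index with $u_j<1/4$. Then $y_j>3/4$, and $\omega_i=0$ for $i<j$. Choose $\lambda\in(0,1)$ with $\lambda+1/\lambda=2+k^{-2}$, and put
$$\alpha=\frac{1-\lambda}{1+\lambda}=\frac1{\sqrt{1+4k^2}}\le\frac14,\qquad x_i=\alpha\sum_{l=j}^\infty\lambda^{|i-l|}\quad(i\in\mathbb Z).$$
This sequence is positive and increasing, and it solves
$$x_i+k^2(2x_i-x_{i-1}-x_{i+1})=\mathbf 1_{\{i\ge j\}}.$$
For $x=(x_1,\dots,x_n)$, the entries of $Ax$ equal these left sides, except that the first is larger by $k^2x_0$ and the last by $k^2(x_{n+1}-x_n)$. Hence $Ax\ge\omega$, and
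$$(A^{-1}\omega)_j\le x_j=(1+\alpha)/2\le5/8.$$

Finally, let $\xi=A^{-1}\gamma$ and $\xi_0=0$. From $\xi_j^2=\sum_{i\le j}(\xi_i-\xi_{i-1})(\xi_i+\xi_{i-1})$ we get
$$k\xi_j^2\le2k\|D\xi\|\,\|\xi\|\le\|\xi\|^2+k^2\|D\xi\|^2=\langle\xi,\gamma\rangle\le\|\gamma\|^2.$$
So $|\xi_j|<1/8$, and (8) gives $y_j<5/8+1/8=3/4$. This is a contradiction. ∎

### 4.3. Split-Blind Methods

Call a deterministic method on $\mathbb R^q\times\mathbb R^q$ *symmetric* if its next query, or its output, has the form $(x,x)$ whenever all gradients received so far have this form. Full-batch AdaGrad, RMSProp and Adam, started at $0$ with common hyperparameters, are symmetric.

**Theorem 4.4 (Split-blind lower bound).** *Let $\kappa\ge48$, and consider a method making fewer than $10^{-5}N\sqrt\kappa$ queries. In each of the following cases there is $\ell\in\mathcal F(\beta,L,\Delta)$ for which $\mathbb E\|\nabla\ell(\hat w)\|>\varepsilon$.*

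*i) The method is randomized and split-blind, and the oracle adds independent $\mathcal N(0,\sigma^2I/p)$ noise, with any $\sigma>0$.*

*ii) The method is deterministic and split-blind, and it receives exact values and gradients.*

*iii) The method is deterministic and symmetric, it receives exact values and gradients, and the split is the coordinate split of $\mathbb R^q\times\mathbb R^q$.*

*Proof.* Put $k=\lfloor\sqrt{\kappa/12}\rfloor\ge2$ and $n=\lfloor kN/4050\rfloor$. Since $N\ge e^{48}$, we have $n\ge10^{-5}N\sqrt\kappa$ and $n\ge\sqrt N\ge e^{6k^2}$. We may assume that the method queries $w^{(1)},\dots,w^{(n-1)}$ and outputs $w^{(n)}$.

*Step 1: embedding.* Let $M=|\Xi(0)|+\sup\|\nabla\Xi\|$, $R=16M+k$ and $H(w)=\theta(\|w\|/R-1)$. For a $p\times2n$ matrix $U$ with orthonormal columns $U_1,\dots,U_{2n}$, define
$$f_U(w)=\tfrac12\|w\|^2+H(w)\,\Xi(U^Tw).$$
Use any split whose blocks contain $UV_+$ and $UV_-$, respectively. Then $U^T$ maps the two blocks into $V_+$ and $V_-$.

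We have $\|\nabla H\|\le2/R$ and $\|\nabla^2H\|\le6/R^2$. On the support of $H$, $|\Xi(U^Tw)|\le2MR$. Along any line with unit direction $d$, almost everywhere,
$$f_U''=1-H\|U^Td\|^2+H\,(F\circ U^T)''+2H'\,(\Xi\circ U^T)'+H''\,(\Xi\circ U^T).$$
The last two terms total at most $16M/R\le1$ in absolute value. Thus $f_U$ has block constant $49$ and full constant $4k^2+41$. Also $f_U(w)\ge H(w)F(U^Tw)\ge-n/2$, so its gap is at most $n$.

Define
$$\delta_t(w)=\mathbf 1_{\{\|w\|\le2R\}}\,\|(I-\Pi_{t-1})U^Tw\|.$$
If $\|w\|\le R$, then $U^T\nabla f_U(w)=\nabla F(U^Tw)$. If $\|w\|>R$, then $\|\nabla f_U(w)\|\ge R-5M\ge k$. Lemma 4.3 therefore gives, for every $w$,
$$\|\nabla f_U(w)\|\ge\sqrt k/8-14k^2\,\delta_n(w).\tag{9}$$

*Step 2: scaling.* Let $\ell(w)=\frac{\beta\nu^2}{50}f_U(w/\nu)$ with $\nu=450\varepsilon/(\beta\sqrt k)$. Its block constant is at most $\beta$, and its full constant is at most $\beta k^2\le L$. Its gap is at most $4050\,n\varepsilon^2/(\beta k)\le\Delta$. Gradients are multiplied by $9\varepsilon/\sqrt k$.

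It thus suffices to run the method on $f_U$, with noise level $\tilde\sigma=\sigma\sqrt k/(9\varepsilon)$, and to find $U$ such that
$$\mathbb E\|\nabla f_U(w^{(n)})\|>\sqrt k/9.\tag{10}$$

*Step 3: censored gradients.* We have $\nabla f_U(w)=\Gamma(w,U^Tw)$, where
$$\Gamma(w,z)=w+H(w)\,U\nabla\Xi(z)+\Xi(z)\nabla H(w).$$
Put $\Gamma_t(w)=\Gamma(w,\Pi_{t-1}U^Tw)$. By Lemma 4.3 iii), $\Gamma_t$ depends only on $U_1,\dots,U_t$. With $C=14k^2+2$, we also have
$$\|\nabla f_U(w)-\Gamma_t(w)\|\le C\,\delta_t(w).\tag{11}$$

*Step 4: deterministic methods.* Take $p=4n$. In case ii), after seeing $w^{(t)}$, choose $U_t$ orthogonal to $w^{(1)},\dots,w^{(t)}$ and to the earlier columns. Answer with $\Gamma_t(w^{(t)})$ and with the function value censored in the same way. After seeing the output, choose all remaining columns orthogonal to $w^{(1)},\dots,w^{(n)}$. Then $\delta_t(w^{(t)})=0$ for every $t$. So all answers were exact, and (9) gives (10).

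In case iii), the queries have the form $w^{(t)}=(x^{(t)},x^{(t)})$ by induction. Indeed, choose a unit vector $o_t\in\mathbb R^{2n}$ orthogonal to $x^{(1)},\dots,x^{(t)},o_1,\dots,o_{t-1}$, and set
$$U_t=(o_t,o_t)/\sqrt2,\qquad U_{n+t}=(o_t,-o_t)/\sqrt2.$$
The answer $\Gamma_t(w^{(t)})$ then has two equal halves, and again $\delta_t(w^{(t)})=0$. The spaces $UV_\pm$ lie in the two coordinate blocks, as required.

*Step 5: randomized methods.* Draw $U$ uniformly at random. Let $\mathbb P_t$ be the joint law of $U$, the seed and the first $t-1$ answers. Let $\mathbb Q_t$ be the corresponding law when, for each $s$, the $s$-th answer has mean $\Gamma_s(w^{(s)})$ instead. Put
$$X_t=p\,\delta_t(w^{(t)})^2,\qquad m_t=\mathbb E_{\mathbb P_t}X_t.$$
The chain rule for relative entropy, the formula for Gaussian shifts and (11) give
$${\rm KL}(\mathbb P_t\,\|\,\mathbb Q_t)\le\frac{C^2}{2\tilde\sigma^2}\sum_{s<t}m_s.\tag{12}$$

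Under $\mathbb Q_t$, the point $w^{(t)}$ is determined by $U_1,\dots,U_{t-1}$, the seed and the noise. Given these, each later column is uniform on the unit sphere of a space of dimension $p'=p-t+1\ge p/2$. If $\xi$ is a coordinate of such a vector, the even moments of $\sqrt{p'}\xi$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(p'\xi^2/4)\le\sqrt2$. On the event $\|w^{(t)}\|\le2R$, this yields the conditional bound
$$\mathbb E\exp\Big(\frac{p\,\langle U_i,w^{(t)}\rangle^2}{32R^2}\Big)\le\sqrt2\qquad(t\le i\le2n).$$
There are at most $2n$ such indices, so convexity of the exponential gives $\mathbb E_{\mathbb Q_t}\exp(X_t/(64nR^2))\le\sqrt2$.

We now use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}Y\le{\rm KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^Y$, valid for bounded $Y$. Together with (12), it gives
$$m_t\le64nR^2\Big(1+\frac{C^2}{2\tilde\sigma^2}\sum_{s<t}m_s\Big)\qquad(1\le t\le n).$$
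None of $n,R,C,\tilde\sigma$ depends on $p$. By induction, $m_n$ is bounded independently of $p$ and of the method. Therefore $\mathbb E\,\delta_n(w^{(n)})\le\sqrt{m_n/p}\to0$ as $p\to\infty$. By (9), inequality (10) holds on average over $U$ for large $p$, and hence for some $U$. ∎

For the remaining terms we use the following known result.

**Theorem 4.5 (Carmon et al. [3]; Arjevani et al. [5, Theorem 3]).** *There are absolute constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$. A randomized method that guarantees $\mathbb E\|\nabla\ell(\hat w)\|\le\varepsilon$, for all losses with $\beta$-Lipschitz gradient and gap at most $\Delta$ and for all oracles of variance at most $\sigma^2$, makes at least $c_0\max\{N,NS\}$ queries.*

**Theorem 4.6 (The value of the split).** *Let $\beta\le L\le\infty$ and $\sigma>0$, and let $N$ exceed an absolute constant. Then, up to absolute constant factors,*
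$$T_{\rm aware}\asymp\frac{\beta\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big),\qquad T_{\rm blind}\asymp\frac{\beta\Delta}{\varepsilon^2}\Bigg(\sqrt{\min\Big\{\frac L\beta,\ \ln\frac{\beta\Delta}{\varepsilon^2}\Big\}}+\frac{\sigma^2}{\varepsilon^2}\Bigg).$$
*These orders are attained by SAT-SG and by Algorithm 3.1, respectively. For $\sigma=0$, the same formulas hold for deterministic methods.*

*Proof.* The upper bounds are Proposition 3.1 and Theorem 3.2. When $\sigma=0$, evaluate the gradient at every candidate output and return the best one. This makes both methods deterministic and at most doubles their cost.

A loss with $\beta$-Lipschitz gradient satisfies (1) for any split fixed in advance. So Theorem 4.5 bounds both complexities from below. Theorem 4.4 supplies the term $N\sqrt\kappa$ when $\kappa\ge48$, and for $\kappa<48$ this term is $O(N)$. ∎

**Remark 4.1.** The hard losses have finite cross-block constants, and the noise in Theorem 4.4 i) is additive. They therefore satisfy the Lipschitz and second-moment conditions of [1], with $M_1=\sigma^2$ and $M_2=1$. We do not claim that they arise from a particular network architecture. The constants have not been optimized.

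## 5. Conclusion

We determined how much alternate training can gain from block smoothness, measured in stochastic gradients. With small noise, the gain over the best split-blind method is of order $\sqrt{L/\beta}$ until it saturates at $\sqrt{\ln(\beta\Delta/\varepsilon^2)}$. It falls to a constant once $\sigma^2\ge\sqrt\kappa\,\varepsilon^2$. SAT-SG already realizes the whole gain. The savings in memory and back-propagation reported in [1] are separate from this count.

Three cases remain open. Our randomized lower bound needs positive noise, so randomized methods with exact gradients are not covered. It also uses a dimension at least exponential in the number of queries, whereas linear dimension suffices for deterministic methods. Finally, we used one bound $\beta$ for both blocks, and the sharp dependence on two unequal block constants is not determined here.
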